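# The Complexity of Order Constraints on Periodic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic graph is acyclic exactly when its vertices can be ordered so that every edge points downward. We replace the edges by constraints from an arbitrary finite temporal language, that is, a finite set of relations definable from the order of the rationals. Equality constraints are always permitted. For every fixed dimension $d\ge2$ and offsets written in unary, we prove a dichotomy: satisfiability is decidable in polynomial time if the language is one of the tractable languages of Bodirsky and Kára, and is undecidable otherwise. For offsets written in binary, with $d\ge 2$ fixed or part of the input, the tractable languages split into three classes. The first is polynomial, the second is NP-complete, and the third is NP-hard and in PSPACE. We relate the third class to the Nullstellensatz in characteristic two, but do not determine its exact complexity. The main tool is a translation-invariant certificate of satisfiability, which exists even when no solution is invariant.

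## 1. Introduction

A relation $R\subseteq\mathbb Q^k$ is *temporal* if membership of a tuple depends only on the relative order of its entries, including ties. A *temporal language* $\Gamma$ is a finite set of such relations. We assume throughout that it contains equality. Every such language defines a decision problem.

**Problem 1.1** [PER($\Gamma$)] The input consists of a finite set $V$, a dimension $d$, and finitely many *generating constraints* $R((v_1,c_1),\dots,(v_k,c_k))$, with $R\in\Gamma$, $v_i\in V$ and *offsets* $c_i\in\mathbb Z^d$. Decide whether some $s:V\times\mathbb Z^d\to\mathbb Q$ satisfies
$$(s(v_1,z+c_1),\dots,s(v_k,z+c_k))\in R$$
for every generating constraint and every $z\in\mathbb Z^d$.

If only the relation $<$ is used, the question is whether a periodic graph is acyclic. Karp, Miller and Winograd [17] met this question when asking whether a system of uniform recurrences can be evaluated. It was taken up again in [15, 19]. Cohen and Megiddo [10] solved it in strongly polynomial time for every fixed $d$, and showed how to find the strongly connected components of a periodic graph.

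Other relations express other scheduling requirements. A value may be computable from either of two inputs, which gives the AND/OR precedence constraint [20]
$$R_{\min}(x,y,y'):\quad y<x\ \vee\ y'<x .$$
Two operations may be forbidden to coincide, or one may have to lie between two others. We determine which requirements of this kind can be decided on a periodic graph.

For finite instances ($d=0$) the answer is due to Bodirsky and Kára [4], and it was refined in [5, 6]. To state it, consider four languages:

- $\Gamma_{\min}$, with the relations $(y\le x\vee y'\le x)$ and $x<y$;
- $\Gamma_{\rm mi}$, with $(y<x\vee y'\le x)$, $(x\ne y\vee y'\le x)$ and $x\ne y$;
- $\Gamma_{\rm ll}$, with $(y<x\vee y'<x\vee x=y=y')$, $(x\ne y\vee x'\le y')$ and $x\neq y$;
- $\Gamma_{\rm mx}$, with the ternary relation $X$: "the minimum is attained exactly twice."

A relation is *pp-definable* in a language if it can be defined using conjunction, existential quantification and equality. The *mirror image* of a language is obtained by reversing the order. A relation is *Ord-Horn* [21] if it is a conjunction of clauses $x_1\ne y_1\vee\dots\vee x_k\ne y_k\vee x'\le y'$, in which the last literal may be absent. We divide the temporal languages into four classes.

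- **Class I.** All relations are Ord-Horn, or all nonempty relations contain the constant tuples.
- **Class II.** The language is not in Class I, and is pp-definable in $\Gamma_{\min}$, $\Gamma_{\rm mi}$, $\Gamma_{\rm ll}$, or the mirror image of one of them.
- **Class III.** The language is in neither class above, and is pp-definable in $\Gamma_{\rm mx}$ or its mirror image.
- **Class IV.** All other languages, for example betweenness.

The finite problem is polynomial in Classes I–III and NP-complete in Class IV [4]. It is expressible in Datalog exactly in Class I, and in fixed-point logic exactly in Classes I and II [6]. We prove the following.

**Theorem 1.2** *Let $d$ be fixed and let the offsets be written in unary. If $\Gamma$ is in Class I, II or III, then* PER($\Gamma$) *is solvable in polynomial time. If $\Gamma$ is in Class IV and $d\ge2$, then* PER($\Gamma$) *is undecidable.*

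**Theorem 1.3** *Let the offsets be written in binary, and let $d$ be either part of the input or a fixed integer $d\ge2$.*

i. *In Class I,* PER($\Gamma$) *is solvable in polynomial time.*

ii. *In Class II, it is NP-complete.*

iii. *In Class III, it is NP-hard and in PSPACE. It has a nondeterministic polynomial-time reduction to the solvability of polynomial equations over the algebraic closure $\overline{\mathbb F}_2$. If $d$ is part of the input, it is at least as hard as deciding whether quadratic forms over $\mathbb F_2$ have a common nontrivial zero over $\overline{\mathbb F}_2$.*

iv. *In Class IV, it is undecidable.*

Thus the tractability of cycle detection in fixed dimension extends to all of Classes I–III when the offsets are small. With binary offsets it extends exactly to Class I, unless P = NP.

The closest earlier results concern games. An instance that uses only $R_{\min}$ is unsatisfiable exactly when one player can keep the total weight bounded in a certain game on a vector-weighted graph. These *bounding games*, and the related multidimensional energy games, are in coNP and have pseudo-polynomial algorithms in fixed dimension [7, 8, 12, 16]. Our upper bounds for $\Gamma_{\min}$ are therefore essentially known. To our knowledge, the results for $\Gamma_{\rm mi}$, $\Gamma_{\rm ll}$ and $\Gamma_{\rm mx}$, including decidability, and the resulting classification are new. Periodic constraints over finite domains were studied by Orlin [22], Freedman [13] and Chen [9]. Freedman proposed that easy and hard finite problems should become decidable and undecidable periodic ones. Theorem 1.2 confirms this for temporal languages.

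Section 2 collects the known results that we use, and Section 3 outlines the argument. Sections 4 and 5 develop the certificate. Section 6 gives the upper bounds for binary offsets, and Section 7 gives the algorithm for fixed dimension. The lower bounds are in Section 8.

## 2. Preliminaries

Put $n=|V|$ and $W=V\times\mathbb Z^d$. The elements of $W$ are *variables*, and $x+z$ denotes the translate of a variable $x$ by $z\in\mathbb Z^d$. A set or relation is *invariant* if all translations preserve it.

A *dependence graph* $D$ is a finite digraph on $V$ whose arcs have weights in $\mathbb Z^d$. Its *periodic graph* $D^*$ has an arc from $(v,z)$ to $(v',z+c)$ for every $z$ and every arc $(v,v')$ of weight $c$. A *zero-cycle* is a nonempty closed walk of weight $0$ in $D$. By a *component* of $D^*$ we mean a strongly connected component.

We often use compactness. The weak orders on a countable set form a compact space, and each is induced by a map into $\mathbb Q$. Hence a countable set of temporal constraints is satisfiable if all its finite subsets are.

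A language $\Gamma$ *pp-constructs* a structure $\Delta$ if $\Delta$ is homomorphically equivalent to a structure on some $\mathbb Q^k$ whose relations are pp-definable in $\Gamma$. Fix maps $\alpha,\beta:\mathbb Q\to\mathbb Q$ with $\alpha(a)<\beta(a)<\alpha(b)$ whenever $a<b$. Define ${\rm mx}(a,b)=\alpha(\min(a,b))$ for $a\neq b$, and ${\rm mx}(a,a)=\beta(a)$.

**Theorem 2.1** ([4, 5, 6]; see also [3, Chapter 12])

i. *Every language in Class IV pp-constructs all finite structures.*

ii. *Every language in Class III pp-constructs $(\mathbb Q;X)$.*

iii. *Every language in Class II or III pp-constructs $(\mathbb Q;R_{\min})$.*

iv. *A temporal relation is pp-definable in $\Gamma_{\rm mx}$ if and only if* mx *preserves it.*

In [4] the classes are described by operations named min, mi, ll and mx. The equivalent description by the four languages of Section 1 is given in [3, 6].

**Proposition 2.2** *If $\Gamma$ pp-constructs a structure $\Delta$ with finitely many relations, then the periodic problem for $\Delta$ reduces to* PER($\Gamma$) *in polynomial time, with the same dimension and no larger offsets.*

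**Proof:** Replace each element of $V$ by $k$ elements and each generating constraint by its definition. Each quantified variable becomes a new element of $V$, used with offset $0$. Homomorphic equivalence does not affect satisfiability. ∎

Negating a solution passes to the mirror image. So for upper bounds in Classes II and III it suffices to treat the four languages of Section 1.

The next proposition combines the decomposition of [17, 19] with [10, Section 6.2] and [11].

**Proposition 2.3** *Given $D$ and two variables, one can decide in polynomial time whether they lie in the same component of $D^*$. The weights may be binary and $d$ may be part of the input.*

**Proof:** Discard the arcs between different strongly connected parts of $D$. Within each part, use linear programming to discard the arcs that carry no flow in any nonnegative circulation of weight $0$. Repeat until nothing changes. No arc of a zero-cycle is discarded. At the end, each part with an arc has a positive integral circulation of weight $0$, and hence a zero-cycle through all its arcs.

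The components of $D^*$ are therefore the undirected components formed by the copies of the remaining arcs. Two variables $(v,z)$ and $(v',z')$ can be in the same one only if an undirected path of remaining arcs joins $v$ to $v'$. If that path has signed weight $c$, they are in the same one exactly when $z'-z-c$ is in the lattice spanned by the signed weights of the fundamental cycles of that part. Lattice membership is decidable in polynomial time. ∎

## 3. An overview

The finite algorithms of [4] repeatedly find a set of variables that may take the least value, and remove it. A periodic instance need not have a least value, so this process may be unable to start. However, an instance is unsatisfiable exactly when the process is stuck on some finite set of variables. We call such a set a trap.

To certify that there is no trap, one might look for a solution in which all translates of a constraint are satisfied in the same way. Such a solution need not exist. The constraints $X(x_z,x_{z+1},x_{z+2})$, $z\in\mathbb Z$, are satisfied by repeating $0,0,1$, but the minimum cannot always be in the same two positions.

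We therefore symmetrize a weaker statement, namely that each variable could be least among the variables above it. This yields a dependence graph $D$. Its arcs order the components of $D^*$, and within a component there remains only a Boolean problem. For $\Gamma_{\min}$ and $\Gamma_{\rm mi}$ that problem can be made trivial. For $\Gamma_{\rm mx}$ it is a periodic linear system over $\mathbb F_2$.

In fixed dimension we avoid guessing $D$. If $D$ is strongly connected, then either all its arcs lie on zero-cycles, or all its cycle weights lie on one side of a hyperplane, as with the separating vectors of [10]. In the first case we make progress directly. In the second we try all hyperplanes with small coefficients, and recursively solve a slab of dimension $d-1$.

## 4. Minimum constraints

In this section an instance is any countable set of constraints on a countable set $W$.

**Definition 4.1** A *minimum constraint* is a pair $(G,\mathcal F)$. Its *scope* $G$ is a finite nonempty set of variables, and $\mathcal F$ is a family of subsets of $G$ that contains $\emptyset$. An assignment satisfies it if the set of variables attaining the minimum over $G$ belongs to $\mathcal F$. An instance has *type* $\cup$, $\cap$ or $\triangle$ if all its families are closed under union, intersection or symmetric difference, respectively.

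**Remark 4.2** The relations $=$, $<$ and $R_{\min}$ are minimum constraints of all three types. The following are also minimum constraints.

| Relation | Allowed sets $F$ | Type |
|---|---|---|
| $y\le x\vee y'\le x$ | $F\ne\{x\}$ | $\cup$ |
| $y\le x$ | $x\in F\Rightarrow y\in F$ | $\cap$ |
| $x\ne y$ | $F\ne\{x,y\}$ | $\cap$ |
| $y<x\vee y'\le x$ | $x\in F\Rightarrow y'\in F$ | $\cap$ |
| $x\ne y\vee y'\le x$ | $x,y\in F\Rightarrow y'\in F$ | $\cap$ |
| $y<x\vee y'<x\vee x=y=y'$ | $x\in F\Rightarrow y,y'\in F$ | $\cap$ |
| $X$ | $F$ has even size | $\triangle$ |

Identifying arguments preserves the type. So $\Gamma_{\min}$, $\Gamma_{\rm mi}$ and $\Gamma_{\rm mx}$ give instances of types $\cup$, $\cap$ and $\triangle$. The one remaining relation of $\Gamma_{\rm ll}$ is treated in Proposition 6.3.

**Definition 4.3** Let $I$ be an instance of minimum constraints and let $S,B\subseteq W$.

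i. A set $F\subseteq S$ is *free in $S$* if $F\cap G\in\mathcal F$ for every constraint with $G\subseteq S$. A variable is free in $S$ if it belongs to such a set. (Free sets were introduced in [4].)

ii. A *trap* is a finite nonempty set in which no variable is free.

iii. $I-B$ is the instance on $W\setminus B$ consisting of the constraints whose scopes avoid $B$.

iv. $I[B]$ is the instance on $B$ that has the constraint $(G\cap B,\{F\in\mathcal F:F\subseteq B\})$ for each constraint $(G,\mathcal F)$ whose scope meets $B$. The set $B$ is *removable* if $I[B]$ is satisfiable.

Both operations preserve the type. They describe the two parts of the problem that arise when $B$ is placed below all other variables.

**Proposition 4.4**

i. *$I$ is satisfiable if and only if it has no trap.*

ii. *A variable $x\in S$ is free in $S$ if and only if it is free in every finite $S'$ with $x\in S'\subseteq S$.*

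iii. *A union of sets that are free in $W$ is removable.*

iv. *If $B$ is removable in $I$ and $B'$ is removable in $I-B$, then $B\cup B'$ is removable in $I$.*

v. *If $B'$ is removable in $I$, then $B'\setminus B$ is removable in $I-B$, for every $B$.*

**Proof:** i. The variables at which a solution attains its minimum over a finite set $S$ form a free set in $S$. Conversely, suppose there is no trap and $S$ is finite. Choose nonempty sets $F_1$ free in $S$, $F_2$ free in $S\setminus F_1$, and so on. Giving the value $j$ to $F_j$ satisfies all constraints inside $S$. Now apply compactness.

ii. If $F$ is free in $S$, then $F\cap S'$ is free in $S'$. The converse follows from the compactness of $2^S$.

iii. Let $B$ be the union, and let $S\subseteq B$ be finite and nonempty. One of the given sets $F$ meets $S$, and $F\cap S$ is free in $S$ for $I[B]$. Apply part i.

iv. Place a solution of $I[B]$ entirely below a solution of $(I-B)[B']$.

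v. Every constraint of $(I-B)[B'\setminus B]$ is a constraint of $I[B']$. ∎

## 5. Invariant certificates

### 5.1. Invariant orders

A *demand* is a pair $(x,P)$, where $x\in W=V\times\mathbb Z^d$ and $P\subseteq W$ is finite. A linear order *meets* it if some element of $P$ is smaller than $x$. Given a family of demands, call a finite nonempty set $S$ *closed* if every $x\in S$ has a demand $(x,P)$ with $P\subseteq S$.

The first step of the next proof is a geometric form of the usual argument for positional strategies [7, 18]. The second is a case of a theorem of Pruss [23].

**Proposition 5.1** *If an invariant family of demands has no closed set, then some invariant linear order on $W$ meets all of them.*

**Proof:** The invariant linear orders form a compact space, so we may assume that the family has finitely many orbits. No demand has $P=\emptyset$, since then $\{x\}$ would be closed.

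*Step 1.* Suppose $(x,P)$ is a demand and $P$ is the union of proper subsets $P_1$ and $P_2$. We claim that for one $i$, replacing $P$ by $P_i$ throughout this orbit creates no closed set.

Otherwise, let $S_i$ be closed after the $i$th replacement, and put $Z_i=\{z:x+z\in S_i\}$. Both $Z_i$ are nonempty, because the original family has no closed set. Consider
$$S=(S_1+Z_2)\cup(S_2+Z_1).$$
A variable of $S$ outside the orbit of $x$ inherits an original demand from $S_1$ or $S_2$. Any other variable of $S$ has the form $x+z_1+z_2$ with $z_i\in Z_i$. If, for some $i$, the variable $x+z_i$ has an unmodified demand inside $S_i$, then a translate of that demand serves for $x+z_1+z_2$. If not, then $P_i+z_i\subseteq S_i$ for both $i$, and so $P+z_1+z_2\subseteq S$. Thus $S$ is closed for the original family, a contradiction.

By repeating this step we make every $P$ a singleton. The demands then form an acyclic digraph, whose transitive closure gives an invariant partial order meeting them all.

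*Step 2.* Extend this to a maximal invariant partial order $\le$, and suppose $x$ and $y$ are incomparable. Adding all translates of $x<y$ creates a cycle. So there are $a_1,\dots,a_k$, $k\geq1$, with sum $0$ and $y\le x+a_i$ for every $i$. Similarly there are $b_1,\dots,b_l$, $l\geq 1$, with sum $0$ and $x\le y+b_j$ for every $j$.

Each $a_i+b_j$ belongs to the monoid $\{c:x\le x+c\}$, and the sum of all these vectors is $0$. By antisymmetry, each of them is $0$. Hence all $a_i$ are equal, and therefore they are $0$. This gives $y\le x$, a contradiction. ∎

### 5.2. Plans

**Definition 5.2** Let $I$ be a periodic instance of minimum constraints. A *plan* is a dependence graph $D$ such that each arc of $D^*$ joins two variables of a common scope. A constraint $(G,\mathcal F)$ is *open at* a component $K$ of $D^*$ if $G$ meets $K$ and no arc leads from $G\cap K$ to $G\setminus K$.

The periodic instance $I_D$ consists of the constraints $(G\cap K,\{F\in\mathcal F:F\subseteq K\})$, for all $K$ and all $(G,\mathcal F)$ open at $K$. The plan is *good* if, for $I_D$, every variable is free in $W$. It is *simple* if, for $I_D$, every component is a free set in $W$.

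A simple plan is good. If $D$ is good, then $I_D$ is satisfiable by Proposition 4.4(iii).

**Proposition 5.3** *Suppose $I_D$ is satisfiable and no arc of $D^*$ leaves the set $C\subseteq W$. Then $C$ is removable in $I$. In particular, $I$ is satisfiable.*

**Proof:** Let $S\subseteq C$ be finite and nonempty. Among the components that meet $S$, choose $K$ from which none of the others is reachable. Note that $K\subseteq C$. Let $F\ne\emptyset$ be free in $S\cap K$ for $I_D$.

Consider a constraint of $I$ with $G\cap C\subseteq S$ and $G\cap F\ne\emptyset$. An arc from $G\cap K$ to $G\setminus K$ would end in $S$, contrary to the choice of $K$. So the constraint is open at $K$. Since $G\cap K\subseteq S\cap K$, we get $F\cap G\in\mathcal F$. Thus $F$ is free in $S$ for $I[C]$, and $I[C]$ has no trap. ∎

**Theorem 5.4** *Every satisfiable periodic instance of minimum constraints has a good plan. If its type is $\cup$ or $\cap$, it has a simple plan.*

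**Proof:** Form the demand $(x,S\setminus\{x\})$ whenever $S$ is finite, $x\in S$, and $x$ is not free in $S$. By Proposition 4.4(ii), a closed set would be a trap. So Proposition 5.1 gives an invariant linear order meeting all these demands. By Proposition 4.4(ii) again, every $x$ is free in $\{y:y\ge x\}$.

Let $U_x$ be the union of all upward closed sets that contain $x$ and in which $x$ is free. The upward closed sets form a chain, so $x$ is free in $U_x$ by Proposition 4.4(ii). Define
$$x\succeq y\iff U_x\subseteq U_y .$$
This is an invariant weak order. For a class $L$ of it, let $W_L$ be the union of $L$ and all higher classes. We claim:

$(*)$ *Every $x\in L$ belongs to a subset of $L$ that is free in $W_L$.*

Put $U=U_x$. For $y\in W_L$ we have $y\in U_y\subseteq U$, so $W_L\subseteq U$. Choose $F\ni x$ free in $U$. Every $y\in F$ is free in $U$, so $U_y\supseteq U$. Hence $F\cap W_L\subseteq L$, and this set is free in $W_L$. This proves $(*)$.

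Let $D^*$ have an arc from $x$ to $y$ whenever $x\succeq y$ and the two variables share a scope. Each component $K$ lies in one class $L$. If a constraint is open at $K$, then $G\subseteq W_L$ and $G\cap K=G\cap L$. So the intersection of $K$ with a set given by $(*)$ is free in $W$ for $I_D$, and the plan is good. For type $\cup$, the union of these intersections is free too, so the plan is simple.

For type $\cap$ we refine the order. Intersections of free sets are free. So each $x\in L$ lies in a least subset $F_x$ of $L$ that is free in $W_L$. Put $x\succeq' y$ if $x\succ y$, or if $y\in F_x$. This relation is invariant. It is transitive because $y\in F_x$ implies $F_y\subseteq F_x$. Define $D$ from $\succeq'$ as before.

Suppose a constraint is open at a component $K$. Let $x\in G\cap K$, and let $L$ be the class of $x$. No $y\in G$ has $x\succ y$, so $G\subseteq W_L$. Each $y\in F_x\cap G$ receives an arc from $x$, and hence lies in $K$. Also $K\subseteq F_x$. Therefore $K\cap G=F_x\cap G\in\mathcal F$, and the plan is simple. ∎

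## 6. Upper bounds for binary offsets

Throughout this section, $d$ may be part of the input.

### 6.1. Classes I and II

**Proposition 6.1** *In Class I,* PER($\Gamma$) *is solvable in polynomial time.*

**Proof:** If all nonempty relations contain the constant tuples, we need only check that no empty relation is used.

For Ord-Horn clauses, start with a graph $D$ without arcs. A generating clause *fires* if each of its pairs $x_i,y_i$ lies within one component of $D^*$. This is tested by Proposition 2.3. When a clause fires, add the orbit of the arc from $y'$ to $x'$, or reject if the clause has no literal $x'\le y'$. Each clause is processed at most once.

By induction, every solution is nonincreasing along the arcs, so a rejection is correct. If the process ends without rejection, give the components distinct values that decrease along the arcs between them. A clause that fired is satisfied by its last literal. Every other clause is satisfied by a disequality. ∎

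**Proposition 6.2** *Satisfiability of periodic instances of type $\cup$ or $\cap$ is in NP.*

**Proof:** Guess a plan. By Proposition 2.3, partition the scope of each generating constraint according to the components of $D^*$. Check that every part from which no arc leads to another part belongs to $\mathcal F$. This says exactly that the plan is simple. Apply Proposition 5.3 and Theorem 5.4. ∎

**Proposition 6.3** PER($\Gamma_{\rm ll}$) *is in NP. It can also be solved by polynomially many calls on instances of type $\cap$, with the same dimension and no larger offsets.*

**Proof:** The lexicographic product of two solutions, embedded in $\mathbb Q$, is again a solution. This is immediate for $=$, $\le$ and each relation of $\Gamma_{\rm ll}$. The product separates every pair of variables that either factor separates. By compactness, disequalities that are individually consistent with a satisfiable instance are jointly consistent with it.

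Let $I$ be the input. For a generating constraint $e$ of the form $x\ne y\vee x'\le y'$, let $N_e$ be the orbit of $x\ne y$ and $L_e$ the orbit of $x'\le y'$. Let $J$ initially consist of all constraints of the other forms; it has type $\cap$. While $J\cup N_e$ is unsatisfiable for some unprocessed $e$, add $L_e$ to $J$.

In such a step $J$ implies $x+z=y+z$ for some $z$, and hence for all $z$. So $I$ continues to imply $J$. If the final $J$ is satisfiable, then it is satisfiable together with all the remaining $N_e$, and this gives a solution of $I$. This proves the second assertion.

It also shows that $I$ is satisfiable exactly when some choice of $N_e$ or $L_e$ for each $e$ gives a satisfiable instance of type $\cap$. Guess this choice and apply Proposition 6.2. ∎

### 6.2. Class III

In an instance of type $\triangle$, each family $\mathcal F$ is a subspace of $\mathbb F_2^G$. The sets free in $W$ are thus the supports of the solutions of a periodic homogeneous linear system. We write its generating equations as the rows of a matrix $M$ with $n$ columns over $\mathbb F_2[t_1^{\pm1},\dots,t_d^{\pm1}]$. By linear algebra, $(v,0)$ fails to be free in $W$ exactly when the $v$th unit vector is in the module generated by the rows.

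Call a nonempty invariant set $B$ *algebraic* if it is the support of a solution over $\overline{\mathbb F}_2$ of the form
$$\varphi(v,z)=\gamma_v\,\xi_1^{z_1}\cdots\xi_d^{z_d},\qquad \xi_i\ne0 .$$

**Proposition 6.4** *An algebraic set is removable. If some variable is free in $W$, then an algebraic set exists.*

**Proof:** For $x\in B$, compose $\varphi$ with an $\mathbb F_2$-linear map to $\mathbb F_2$ that sends $\varphi(x)$ to $1$. The support of the result is a free subset of $B$ containing $x$. Apply Proposition 4.4(iii).

If there is no algebraic set, then $M(\xi)$ has rank $n$ for all $\xi$ with nonzero coordinates. By the Nullstellensatz, the $n\times n$ minors of $M$ generate the unit ideal. By Cramer's rule, every unit vector is then in the row module, so no variable is free. ∎

**Proposition 6.5** PER($\Gamma_{\rm mx}$) *has a nondeterministic polynomial-time reduction to the solvability of polynomial equations over $\overline{\mathbb F}_2$. In particular, it is in PSPACE.*

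**Proof:** Guess a plan $D$ and a partition of $W$ into nonempty invariant sets $B_1,\dots,B_k$. Compute $I_D$ using Proposition 2.3. Output equations stating that each $B_j$ is algebraic for $I_D-(B_1\cup\dots\cup B_{j-1})$. With extra unknowns for inverses and for repeated squaring, these have polynomial size.

If they are solvable, then $I_D$ is satisfiable by Propositions 6.4 and 4.4(iv), and $I$ is satisfiable by Proposition 5.3. Conversely, a satisfiable $I$ has a good plan. All variables of $I_D$ are then free, and they stay free when other variables are deleted. Repeated use of Proposition 6.4 yields the sets $B_j$.

Finally, solvability over $\overline{\mathbb F}_2$ of polynomial equations with coefficients in $\mathbb F_2$ is in PSPACE [14]. ∎

## 7. An algorithm for fixed dimension

In this section $d$ is fixed and the offsets are unary. We solve the following problem.

**Problem 7.1** Given a periodic instance $I$ of type $\cup$, $\cap$ or $\triangle$, with scopes of size at most three, find its largest invariant removable set.

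By Proposition 4.4(iv, v) this set exists, and it can be found by deleting nonempty invariant removable sets until none is left. The instance is satisfiable exactly when this set is $W$. So it suffices to find one nonempty invariant removable set whenever there is one.

Let $b\ge1$ bound the absolute values of the coordinates of the offsets. Put
$$\Lambda=d!\,(2nb)^d,\qquad \delta=2db\Lambda,\qquad T=(2n+1)\delta .$$
A *direction* is a primitive vector $\lambda\in\mathbb Z^d$ with $\|\lambda\|_\infty\le\Lambda$. The *height* of $(v,z)$ in this direction is $\lambda\cdot z$. Heights within one scope differ by at most $\delta$. If $d=0$ there are no directions.

### 7.1. Two cases

**Proposition 7.2** *Let $B$ be a minimal nonempty invariant removable set. Then one of the following holds.*

a. *Every variable of $B$ is free in $W$. For types $\cup$ and $\cap$, moreover, $B$ has an invariant partition into sets that are free in $W$.*

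b. *There are a direction $\lambda$ and integers $0\le\pi_v\le n\delta$ such that the set $\{(v,z)\in B:\lambda\cdot z+\pi_v\le T\}$ is removable.*

**Proof:** Take a plan $D$ for $I[B]$ from Theorem 5.4. A strongly connected part of $D$ that no arc leaves gives an invariant removable set, by Proposition 5.3. So minimality implies that $D$ is strongly connected. Let $\mathcal K$ be the cone of vectors $\lambda\in\mathbb R^d$ with $\lambda\cdot c\le0$ for the weight $c$ of every simple cycle of $D$.

Suppose $\mathcal K=\{0\}$. By Farkas' lemma, the cycle weights generate $\mathbb R^d$ as a cone. Take a closed walk through all arcs. Some multiple of its weight can be cancelled by inserting cycles, so every arc lies on a zero-cycle. Hence no arc of $D^*$ leaves a component, and every constraint is open at every component it meets. A subset of a component that is free for $(I[B])_D$ is therefore free in $W$ for $I$. This gives case a.

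Otherwise $\mathcal K\cap[-1,1]^d$ has a nonzero vertex. The coordinates of the simple cycle weights are at most $2nb$ in absolute value, so by Cramer's rule $\mathcal K$ contains a direction $\lambda$. Let $\pi_v$ be the maximum of $\lambda\cdot c$ over the weights $c$ of walks starting at $v$, including the empty walk. Then $0\le\pi_v\le n\delta$, and $\lambda\cdot z+\pi_v$ does not increase along the arcs of $D^*$. Proposition 5.3 gives case b. ∎

**Proposition 7.3** *There is a polynomial-time procedure that either fails or returns a nonempty invariant removable set, and that does not fail in case a.*

**Proof:** In each type the output is a union of sets free in $W$, so it is removable by Proposition 4.4(iii).

*Type $\cup$.* Start with $B'=W$. If a constraint has $B'\cap G\notin\mathcal F$, let $F$ be the largest member of $\mathcal F$ contained in $B'\cap G$. Remove from $B'$ the orbits of the variables in $(B'\cap G)\setminus F$. Repeating this gives the largest invariant free set. In case a it contains $B$.

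*Type $\cap$.* For each $v\in V$, grow an invariant equivalence relation, starting from equality. Let $K$ be the current class of $(v,0)$, and suppose a constraint has $K\cap G\notin\mathcal F$. If no member of $\mathcal F$ contains $K\cap G$, abandon $v$. Otherwise identify the variables of the least such member, and do the same in all translates. If $K$ becomes free, return the union of its translates.

In case a, take $v$ with $(v,0)\in B$. By induction, the relation always refines the given partition of $B$, extended by singletons outside $B$. So this $v$ is not abandoned.

Each step coarsens the partition induced on some generating scope, so there are polynomially many steps. These partitions are computed by Proposition 2.3, with the identifications as arcs in both directions. A part is the trace of a translate of $K$ exactly when its orbits are connected to $v$ in this dependence graph. So a violated constraint can be found in polynomial time.

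*Type $\triangle$.* Return the set of all variables that are free in $W$, if it is nonempty. By Subsection 6.2, this requires $n$ tests of membership in the row module of $M$. Write the Laurent ring as $\mathbb F_2[t_0,\dots,t_d]/(t_0\cdots t_d-1)$. Each test becomes a system of $n$ linear equations over a polynomial ring in $d+1$ variables, with coefficients of degree at most $e=O(b)$. By Hermann's bound [1, Section 3], such a system has a solution of degree at most $(2ne)^{2^{d+1}}$ if it has any. For fixed $d$ this is a linear system of polynomial size over $\mathbb F_2$. ∎

### 7.2. Reducing the dimension

For a direction $\lambda$, define the *slab*
$$J_\lambda=\bigl(I-\{\text{height}<0\}\bigr)\bigl[\{0\le\text{height}\le T\}\bigr].$$
It is invariant under the translations orthogonal to $\lambda$. Complete $\lambda$ to a unimodular matrix with polynomially bounded entries, using the extended Euclidean algorithm. In these coordinates $J_\lambda$ is a periodic instance of dimension $d-1$, of the same type as $I$ and of polynomial size. Let $R$ be the answer to Problem 7.1 for $J_\lambda$.

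**Proposition 7.4**

i. *There are integers $r_v\geq 0$ with $R=\{(v,z):0\le\lambda\cdot z<r_v\}$.*

ii. *If case b holds for $\lambda$, then $\max_v r_v>(n+1)\delta$.*

iii. *If $\max_v r_v>(n+1)\delta$, then a nonempty invariant removable set of $I$ can be computed from the $r_v$ in polynomial time.*

**Proof:** i. By Proposition 4.4(v), the part of $R$ of positive height is removable in $I-\{\text{height}<1\}$. Its translate by one unit of height downward is therefore removable in $J_\lambda$, and so is contained in $R$.

ii. All variables of the set in case b have height at most $T$. By Proposition 4.4(v), its part of nonnegative height is removable in $J_\lambda$. This part contains all variables of $B$ with height between $0$ and $T-n\delta=(n+1)\delta$.

iii. Choose $a\in\{0,\delta,\dots,n\delta\}$ so that no $r_v$ lies in $(a,a+\delta]$. Let $B'$ be the union of the orbits with $r_v>a+\delta$. It is nonempty. Suppose that $I[B']$ has a trap $S$, and translate $S$ so that its least height is $a+\delta$. Then $S$ meets $R$. Since $R$ is removable, some $F\neq\emptyset$ is free in $S\cap R$ for $J_\lambda[R]$.

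Consider a constraint of $I$ with $G\cap B'\subseteq S$ and $G\cap F\ne\emptyset$. All heights in $G$ are at least $a\ge0$, so the constraint is not deleted in forming $J_\lambda$. A variable $(v,z)\in G\setminus B'$ has height at least $a\ge r_v$, so it is not in $R$. Hence $G\cap R\subseteq S\cap R$, and $F\cap G\in\mathcal F$.

Thus $F$ is free in $S$ for $I[B']$, a contradiction. So $B'$ is removable. ∎

### 7.3. The algorithm

**Algorithm 7.5** [largest invariant removable set]

i. Run the procedure of Proposition 7.3.

ii. If it fails, solve $J_\lambda$ recursively for every direction $\lambda$. If some result has $\max_v r_v>(n+1)\delta$, apply Proposition 7.4(iii).

iii. If a set was found, delete it from the instance, and return to step i if variables remain. When no set is found or no variable remains, output the union of the deleted sets.

**Theorem 7.6** *For fixed $d$ and unary offsets, Algorithm 7.5 solves Problem 7.1 in polynomial time.*

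**Proof:** By Propositions 7.2–7.4 and induction on $d$, steps i and ii find a nonempty invariant removable set whenever one exists. There are at most $n$ rounds. Each makes at most $(2\Lambda+1)^d$ recursive calls, on instances of polynomial size and dimension $d-1$. The depth of the recursion is $d$. ∎

Together with Remark 4.2 and Propositions 2.2, 6.1 and 6.3, this proves the first assertion of Theorem 1.2.

## 8. Lower bounds

**Proposition 8.1** *In Class IV,* PER($\Gamma$) *is undecidable for every $d\ge2$, even with offsets in $\{0,1\}^d$.*

**Proof:** It is undecidable whether a set of Wang tiles tiles the plane [2]. As in [13], use one Boolean variable for each tile and lattice point. Clauses state that each point has a tile and that adjacent tiles match. Auxiliary variables reduce the clauses to length three. Further coordinates of $\mathbb Z^d$ merely produce independent copies. Apply Theorem 2.1(i) and Proposition 2.2. ∎

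**Proposition 8.2** *In Classes II and III,* PER($\Gamma$) *with binary offsets is NP-hard for every $d\ge2$.*

**Proof:** By Theorem 2.1(iii) it suffices to treat $R_{\min}$ with $d=2$. Note that $R_{\min}(x,y,y)$ says $y<x$.

Consider a circuit that computes functions of $\lambda\in\mathbb R^2$. It has one source $r$, with $f_r=0$, and an output $o$. Each gate $g$ has inputs $g_1,g_2$ and vectors $c_1,c_2\in\mathbb Z^2$. Its value $f_g(\lambda)$ is the maximum or the minimum of the two numbers $f_{g_i}(\lambda)+\lambda\cdot c_i$.

Let $V$ be the set of nodes. Require $(g,z)>(g_i,z+c_i)$ for both $i$ at a maximum gate, and for at least one $i$ at a minimum gate. Also require $(r,z)>(o,z)$. We claim that this instance is satisfiable if and only if $f_o(\lambda)<0$ for some $\lambda$.

Given such a $\lambda$, which we may take rational, a solution is
$$s(g,z)=\lambda\cdot z+f_g(\lambda)+\varepsilon\,{\rm depth}(g)$$
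for small rational $\varepsilon>0$.

Conversely, suppose the instance is satisfiable. Its constraints, read as demands, have no closed set. Proposition 5.1 then selects at each minimum gate one input that serves for all $z$. The dependence graph of the selected inequalities has no zero-cycle. Let $C$ be the set of weights of its paths through the circuit from $o$ to $r$. These paths can be concatenated using the arc from $r$ to $o$, so no nontrivial nonnegative integer combination of $C$ is zero. By Gordan's theorem, some $\lambda$ has $\lambda\cdot c<0$ for all $c\in C$. Induction over the gates gives $f_o(\lambda)\le\max_{c\in C}\lambda\cdot c<0$. This proves the claim.

Now take a formula in conjunctive normal form with variables $p_1,\dots,p_m$. We use the familiar folding of an interval:
$$u_1=\lambda_1,\qquad u_{i+1}=|u_i|-2^{m-i}\lambda_2 .$$
The circuit computes both $u_i$ and $-u_i$, since $|u_i|=\max(u_i,-u_i)$ and $-|u_i|=\min(u_i,-u_i)$. Represent $p_i$ by $u_i$ and $\neg p_i$ by $-u_i$. Represent a clause by the minimum over its literals, and let $f_o$ be the maximum over the clauses.

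If $f_o(\lambda)<0$, then making $p_i$ true exactly when $u_i<0$ satisfies the formula. Conversely, every pattern of nonzero signs occurs with $\lambda_2=1$. Indeed, put $u_m=\pm1$ and $u_i=\pm(u_{i+1}+2^{m-i})$. By downward induction, $0<|u_i|<2^{m-i+1}$, and these numbers obey the recurrence. ∎

The last reduction uses Macaulay's method of treating the monomials of a fixed degree as unknowns.

**Proposition 8.3** *In Class III, with $d$ part of the input, the following problem reduces to* PER($\Gamma$) *in polynomial time: do given quadratic forms over $\mathbb F_2$ have a common nontrivial zero over $\overline{\mathbb F}_2$?*

**Proof:** We may assume that each form has between one and three monomials. To achieve this, replace a sum $m_1+m_2$ by the square of a new indeterminate $t$, and add the form $m_1+m_2+t^2$. Let $t_0,\dots,t_d$ be the indeterminates, and let $M_f$ be the set of monomials of the form $f$.

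The variables of our instance are the Laurent monomials of degree $2$. They form one orbit under the Laurent monomials $\mu$ of degree $0$, a group isomorphic to $\mathbb Z^d$. For each $f$ and $\mu$, impose the minimum constraint with scope
$$\mu M_f\cup\{\mu t_0^2,\dots,\mu t_d^2\}$$
whose allowed sets are those having an even intersection with $\mu M_f$.

This constraint can be expressed with a new variable $g$. Require $g>\min_i\mu t_i^2$ by a chain of constraints $R_{\min}$, and impose the same parity condition on the scope $\mu M_f\cup\{g\}$. Both versions say that either some $\mu t_i^2$ lies below all of $\mu M_f$, or the minimum over $\mu M_f$ is attained an even number of times.

Only finitely many relations are needed for this, all of type $\triangle$. The set of minimal positions of ${\rm mx}(s,s')$ is that of $s$, that of $s'$, or the symmetric difference of the two. So mx preserves these relations, and Theorem 2.1(ii, iv) applies. It remains to show that the instance has a trap exactly when there is no nontrivial zero.

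Suppose there is no such zero. Then, for some $N\ge2$, the ideal of the forms contains all ordinary monomials of degree $N$. Let $S$ consist of these monomials divided by $t_0^{N-2}$. A free subset of $S$ defines a linear functional on the forms of degree $N$ that vanishes on the ideal. The subset is therefore empty, and $S$ is a trap.

Suppose instead that $\xi\ne0$ is a common zero. Call $t_i$ *null* if $\xi_i=0$, and let $h(m)$ be the total exponent of the null indeterminates in $m$. Given a finite nonempty $S$, choose $x\in S$ minimizing $h$. Put $\varphi(m)=(m/x)(\xi)$ if $m/x$ involves no null indeterminate, and $\varphi(m)=0$ otherwise.

Consider a constraint with scope inside $S$, and suppose $\varphi(\mu m)\ne0$ for some $m\in M_f$. If $t_i$ is not null, then
$$h(x)\le h(\mu t_i^2)=h(\mu)\le h(\mu m)=h(x).$$
So neither $m$ nor $\mu/x$ involves a null indeterminate, and
$$\sum_{m'\in M_f}\varphi(\mu m')=(\mu/x)(\xi)\,f(\xi)=0 .$$
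Thus $\varphi$ satisfies the parity equation of every constraint inside $S$. Composing it with an $\mathbb F_2$-linear map to $\mathbb F_2$ that sends $1$ to $1$ gives a free subset of $S$ containing $x$. So there is no trap. ∎

Propositions 8.1–8.3, together with Sections 6 and 7, complete the proofs of Theorems 1.2 and 1.3.

## 9. Discussion

Theorem 1.3 does not settle whether Class III is in NP. By Proposition 8.3, a positive answer for unbounded dimension would place the homogeneous quadratic Nullstellensatz over $\overline{\mathbb F}_2$ in NP. We also have not classified dimension one with binary offsets, since Propositions 8.1 and 8.2 both use two dimensions. Finally, the exponent in Theorem 7.6 grows quickly with $d$, because each level of the recursion enlarges the instance polynomially. For energy games much smaller exponents are known [12], and it would be interesting to obtain them for types $\cap$ and $\triangle$.
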